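# Equipartitioning and Entropy of Disordered Spin Systems at Finite Times

Claude

*Autonomous unpublished manuscript*

PACS: 75.10.Nr, 05.20.-y, 05.70.Ln

**Abstract.** We show that under Glauber dynamics the microscopic distribution of the Sherrington-Kirkpatrick spin-glass is spread evenly, to exponential order, over $e^{Ns(t)}$ states, and we calculate the entropy $s(t)$. It is the smallest saddle-point value of a replica-symmetric surface, whose order parameters compare two histories ending in the same state. The result is proved for all finite times, all positive temperatures and every degree of interaction symmetry. At high temperature it also gives the entropy of the non-equilibrium stationary state.

&nbsp;

The dynamical replica theory of Coolen, Laughton and Sherrington [1,2] closes the macroscopic laws of a spin-glass by assuming that the microscopic distribution $p_t$ is flat on a subshell, the set of states sharing the current values of some observables. The size of a subshell follows from a replica calculation [3]. The assumption suggests a question about $p_t$ itself, which seems not to have been asked: is it flat on any set at all, and if so, how large is that set? Exact theories of the finite-time dynamics [4–7] describe the history of a typical spin, and do not give the entropy of all $N$ spins at one instant. The entropies calculated for the asymmetric model in [8] concern trajectories, whose probabilities are explicit products, whereas $p_t(\boldsymbol\sigma)$ is a sum over all histories ending in $\boldsymbol\sigma$. The closest results we know are for feed-forward networks [9,10], where different layers have independent weights and one can use induction on the layers. In a spin-glass the same matrix acts at every step, and it is correlated with its transpose. In this letter we answer both parts of the question for the whole family of models considered in [1], at every positive temperature. We first state the result and then prove it in full.

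---

The model consists of $N$ Ising spins. We take the disorder strength as the unit of energy and write $\tau=\cos\omega$, where $\omega\in[0,\pi]$ is the mixing angle of [1]. Let $W$ be the centred Gaussian matrix with

$$\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk})/N. \tag{1}$$

Its operator norm satisfies $\|W\|\le2\sqrt2+o(1)$ with probability tending to one. The interactions are $J_{ij}=J_0/N+W_{ij}$ for $i\ne j$, and $J_{ii}=0$. Spin $i$ flips at rate

$$w_i=\tfrac12[1-\sigma_i\tanh\beta h_i(\boldsymbol\sigma)],\qquad h_i(\boldsymbol\sigma)=\sum_jJ_{ij}\sigma_j+\theta. \tag{2}$$

The initial spins are independent of each other and of $W$, with mean $m_{\rm in}\in(-1,1)$. For given disorder, $p_t$ is the law of $\boldsymbol\sigma(t)$, and its entropy is

$$S_N(t)=-\sum_{\boldsymbol\sigma}p_t(\boldsymbol\sigma)\log p_t(\boldsymbol\sigma). \tag{3}$$

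We write $\gamma_C$ for the centred Gaussian law with covariance $C$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. Symmetric matrices are ordered as quadratic forms. Positive constants $c$ do not depend on $N$.

To state the answer we divide $[0,t]$ into $d$ steps of length $\delta=t/d$. A single spin has a past $x=(x(0),\dots,x(d-1))$ and a present value $\sigma=x(d)$. In a field history $h\in\mathbb R^d$ we give these the weight

$$u(x,\sigma|h)=\frac{1+m_{\rm in}x(0)}2\prod_{k<d}\frac{1+x(k+1)\big[e^{-\delta}x(k)+(1-e^{-\delta})\tanh\beta(h(k)+\theta_k)\big]}2 \tag{4}$$

and we put $\hat x=\nabla_h\log u$. The vector $\hat x$ and its derivatives are bounded. The usual effective single-spin process [4] has the law

$$\gamma_C(d\eta)\,u(x,\sigma|h),\quad h=\eta+\tau Gx;\qquad C=\mathbb E\,xx^T,\quad G=\mathbb E\,x\hat x^T,\quad\theta_k=\theta+J_0\mathbb E\,x(k). \tag{5}$$

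Here $G_{kl}=0$ for $l\ge k$, and (5) determines $C$, $G$ and $\theta_k$ one time step after another.

The new order parameters are three $d\times d$ matrices $Q,\hat Q,R$, with $Q\le C$ and

$$P=\begin{pmatrix}Q&R\\R^T&\hat Q\end{pmatrix}\ge0,\qquad\Lambda=\Lambda(P)=\begin{pmatrix}\hat Q&\tau R^T\\\tau R&Q\end{pmatrix},\qquad\Delta=C-Q,\qquad\chi=G-R. \tag{6}$$

The linear map $P\mapsto\Lambda(P)$ preserves positivity. With $Y=(y,v)\in\mathbb R^{2d}$ and $\zeta\in\mathbb R^d$, let $\mathbb E_P$ be the average over the effective measure

$$\gamma_\Lambda(dY)\,\gamma_\Delta(d\zeta)\;e^{y\cdot x-\frac12x\cdot\hat Qx}\,u(x,\sigma|h),\qquad h=v+\zeta+\tau\chi x. \tag{7}$$

We show below that it is normalised. Let $\langle\cdot\rangle$ be the conditional average given $(\sigma,Y)$, and define

$$z(\sigma,Y)=\sum_x\int\gamma_\Delta(d\zeta)\,e^{y\cdot x-\frac12x\cdot\hat Qx}u(x,\sigma|h),\qquad\mu=(m,\hat m)=\nabla_Y\log z=\langle(x,\hat x)\rangle,$$

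$$\Psi(P)=\tfrac12{\rm Tr}\,[Q\hat Q+\tau R^2]-\mathbb E_P\log z,\qquad T(P)=\mathbb E_P\,\mu\mu^T. \tag{8}$$

The saddle-point equation is $P=T(P)$. Its solutions form a non-empty compact set, and we put

$$s_d(t)=\min\{\Psi(P):\ P=T(P)\}. \tag{9}$$

Our result is the following.

*Let $0\le\beta<\infty$, and let $\omega$, $J_0$, $\theta$ and $t>0$ be arbitrary.*

*(i) The limit $s(t)=\lim_{d\to\infty}s_d(t)$ exists, with $s(t)-s_d(t)=O(d^{-1/2}\log d)$, and $S_N(t)/N\to s(t)$ in probability.*

*(ii) Equipartitioning holds to exponential order: in probability over the disorder and the dynamics,*

$$-\frac1N\log p_t(\boldsymbol\sigma(t))\to s(t). \tag{10}$$

*(iii) If $\beta(3+|J_0|)\le\frac14$, then $\lim_{t\to\infty}s(t)$ exists, and the entropy per spin of the stationary distribution converges to it in probability.*

We first reduce these statements to one identity in discrete time. After preparations concerning the single spin and the Gaussian matrix, we prove that identity as two inequalities.

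---

The reduction rests on estimates valid for any fixed interactions. Let $\partial_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$. Put $b_i=\tanh\beta h_i$ and $\lambda=\beta\|J\|$. The generator of (2) is $\mathbb Lf=\sum_i(b_i-\sigma_i)\partial_if$. For $f_t=e^{t\mathbb L}f$, the product rule $\partial_j(fg)=f\partial_jg+g\partial_jf-2\sigma_j\partial_jf\partial_jg$ gives an identity of Bakry-Émery type [11]:

$$(\partial_t-\mathbb L)|\nabla f_t|^2=-2|\nabla f_t|^2+2\sum_{ij}\partial_jb_i\,\partial_if_t\,\partial_jf_t-4\sum_{ij}\big[w_i(\partial_i\partial_jf_t)^2+\sigma_j\,\partial_jb_i\,\partial_jf_t\,\partial_i\partial_jf_t\big].$$

By Taylor's theorem $|\partial_jb_i-\beta J_{ij}\,{\rm sech}^2\beta h_i|\le\beta^2J_{ij}^2$. The rows and columns of $(J_{ij}^2)$ have sums at most $\|J\|^2$, so the matrix $(\partial_jb_i)$ has norm at most $\lambda+\lambda^2$. The mean value theorem and ${\rm sech}^2\beta h_i\le4w_i$ give $(\partial_jb_i)^2\le4e^{4\lambda}\beta^2J_{ij}^2w_i$. Completing the square in the last sum and using the maximum principle, we obtain

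$$\max|\nabla f_t|\le e^{\kappa t}\max|\nabla f|,\qquad\kappa=-1+\lambda+\lambda^2+2\lambda^2e^{4\lambda}. \tag{11}$$

Let $\rho(p,p')$ be the smallest mean fraction of differing spins in a coupling of two laws. By Kantorovich duality, $N\rho$ is the largest difference between their averages of a function $f$ that changes by at most one under a flip. Such a function has $|\nabla f|\le\sqrt N/2$. By Fano's inequality at each site, the two entropies differ by at most $NH_2(\min(\rho,\frac12))$, with $H_2$ the binary entropy.

Consider a second process $\boldsymbol\sigma'$ with the same initial law, in which the fields in (2) are replaced by arbitrary adapted fields $\mathbf h'$. Differentiating $\mathbb Ef_{t-t'}(\boldsymbol\sigma'(t'))$ with respect to $t'$ and using (11) gives

$$\rho(p_t,p'_t)\le\frac c{\sqrt N}\int_0^t\mathbb E\,|\mathbf h'(t')-\mathbf h(\boldsymbol\sigma'(t'))|\,dt', \tag{12}$$

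where $c$ depends only on $\beta$, $t$ and an upper bound on $\lambda$. We draw four consequences from (11) and (12).

Firstly, on $\{\|W\|\le3\}$ the function $S_N(t)/N$ has a modulus of continuity in $W$, for the operator norm, that is independent of $N$. By Gaussian concentration, two sets of matrices $W$ whose probabilities stay bounded away from zero lie within distance $O(N^{-1/2})$. Hence $S_N(t)/N$ is self-averaging.

Secondly, for $f$ as above,

$${\rm Var}_{p_t}f={\rm Var}_{p_0}f_t+4\int_0^t\mathbb E_{p_{t'}}\sum_iw_i(\partial_if_{t-t'})^2\,dt'\le cN.$$

This allows the blowing-up argument of information theory [12]. Fix $\alpha>0$. If a set $\mathcal S$ has $p_t(\mathcal S)\ge\alpha$, the mean Hamming distance to it is at most $\sqrt{cN/\alpha}$, so $S_N\le\log\#\mathcal S+o(N)$. The set on which $-\log p_t\le S_N-\alpha N$ has at most $e^{S_N-\alpha N}$ points, and therefore has probability below $\alpha$ for large $N$. Since $-\log p_t$ is non-negative with mean $S_N\le N\log2$, its mean absolute deviation is $o(N)$. Thus (ii) follows from (i).

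Thirdly, $\lambda\le\frac14$ implies $\kappa<-\frac13$. The bound (11) also holds for the multilinear extension of $f_t$ to $[-1,1]^N$, so the oscillation of $f_t$ is at most $Ne^{-t/3}$. Hence $\rho(p_t,p_\infty)\le e^{-t/3}$, and (iii) follows from (i).

Finally, take $h'_i(t')=(W\boldsymbol\sigma'(k\delta))_i+\theta_k$ for $k\delta\le t'<(k+1)\delta$. We call the resulting process, observed at multiples of $\delta$, the chain. Its past is an $N\times d$ matrix $X$ with rows $x_i$. From now on $h_i$ denotes row $i$ of $WX$. The final state of the chain has the law

$$Z(W,\boldsymbol\sigma)=\sum_X\prod_iu(x_i,\sigma_i|h_i). \tag{13}$$

A mean fraction at most $\delta$ of the spins is updated in each step, and the magnetisation at step $k$ tends to $\mathbb Ex(k)$ by (23) below. So (12) is at most $c\sqrt\delta+o(1)$ on average over $\|W\|\le3$, with $c$ independent of $d$. All of (i), including the convergence of $s_d$, will therefore follow once we show, for fixed $d$ and with $\boldsymbol\sigma$ generated by the chain, that

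$$\lim_{N\to\infty}-\frac1N\mathbb E\log Z(W,\boldsymbol\sigma)=s_d(t). \tag{14}$$

In the rest of the proof constants may depend on $d$.

---

We turn to the single spin. It will help to let a few sites disclose something about their past. Let $\phi_j(x,\sigma,h)$ list the components of $x$, $\hat x$ and $\tanh(h/h_*)$, multiplied by a constant so that $|\phi_j|\le\frac12$. The scale $h_*\ge1$ is chosen below. A *label* is a string $\ell$ of independent signs with means $\phi_j$.

If a site is labelled with probability $\epsilon$, its observation $o$ is either $\sigma$ or $(\sigma,\ell)$. Let $u(x,o|h)$ be the corresponding weight, and now put $\hat x=\nabla_h\log u(x,o|h)$. Using $o$ in place of $\sigma$ in (7) and (8) defines $\Psi_\epsilon$ and $T_\epsilon$. The quantities $C,G,\theta_k$ are unchanged, and $|\hat x|^2\le c_0$ uniformly in $\epsilon$ and $h_*$.

The Gaussian shift $g=(g_y,g_v)=Y-\Lambda(x,0)$, in which the matrix $\Lambda$ acts on the vector $(x,0)$, turns (7) into

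$$\gamma_\Lambda(dg)\,\gamma_\Delta(d\zeta)\,u(x,o|\eta+\tau Gx),\qquad\eta=g_v+\zeta. \tag{15}$$

So (7) is normalised, and $(x,\sigma,h)$ has the law (5) for every $P$. It follows that $T_\epsilon$ maps the compact convex set $\mathcal K=\{P\ge0:\ Q\le C,\ \hat Q\le c_0\}$ continuously into itself, and hence has a fixed point. Given $(o,Y)$ every $x$ has positive probability, so $\Delta>0$ at any fixed point.

At a fixed point put $\tilde x=x-m$. Integration by parts in $\zeta$ gives $\langle\zeta\rangle=\Delta\hat m$ and $\mathbb E_P\tilde x\zeta^T=\chi\Delta$, while $\mathbb E_P\tilde x\tilde x^T=\Delta$. Define

$$K=\mathbb E_P\,\tilde xh^T=\chi\Delta+\tau\Delta\chi^T,\qquad B=\Delta^{-1}\chi,\qquad I=\tfrac12{\rm Tr}\,B^TK,$$

$$r=h-\langle h\rangle-K^T\Delta^{-1}\tilde x=\zeta-\Delta\hat m-\Delta\chi^T\Delta^{-1}\tilde x. \tag{16}$$

Thus $r$ is what remains of $\zeta$ after projecting out $\tilde x$ and all functions of $(o,Y)$. Let $\nu$ be the law of $(x,r)$ given $(o,Y)$. Let $\mathcal D(\nu)$ be its relative entropy with respect to the product of counting measure and $\gamma_\Delta$. Both halves of the proof will produce $\Psi_\epsilon$ in the form

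$$\Psi_\epsilon(P)=\mathbb E_P\,\mathcal D(\nu)+I-\mathbb E\log u. \tag{17}$$

To check this, note that the mean relative entropy for $(x,\zeta)$, in place of $(x,r)$, is $\mathbb E_P[y\cdot x-\frac12x\cdot\hat Qx+\log u-\log z]$. By (15), $\mathbb E_P\,y\cdot x={\rm Tr}[\hat QC+\tau GR]$. Passing from $\zeta$ to $r$ is a translation at fixed $(x,o,Y)$, and lowers the mean relative entropy by

$$\tfrac12\mathbb E_P[\zeta\cdot\Delta^{-1}\zeta-r\cdot\Delta^{-1}r]=\tfrac12{\rm Tr}\,\Delta\hat Q+I-\tfrac\tau2{\rm Tr}\,\chi^2.$$

Since ${\rm Tr}\,G^2=0$, these terms add up to (17).

Next we vary $P$ within $\mathcal K$ in a direction $D$. From its definition, $\partial_Dz=-\frac12{\rm Tr}\,\Lambda(D)\nabla^2z$. Hence $\partial_D\mathbb E_Pf=\mathbb E_P\mathcal Af$ for functions $f$ of $(P,o,Y)$, where $\mathcal A=\partial_D+\frac12{\rm Tr}\,\Lambda(D)\nabla^2+\mu\cdot\Lambda(D)\nabla$. One finds $\mathcal A\log z=\frac12\mu\cdot\Lambda(D)\mu$ and $\mathcal A\mu=0$. With the bounded matrix $\Gamma=\nabla^2\log z$ this gives

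$$\partial_D\Psi_\epsilon=\tfrac12{\rm Tr}\,\Lambda(D)[P-T_\epsilon(P)],\qquad\partial_DT_\epsilon=\mathbb E_P\,\Gamma\Lambda(D)\Gamma=:\mathcal L(D). \tag{18}$$

In particular $T_\epsilon$ is increasing. We call a fixed point *stable* if $\mathcal L^j(D)\to0$ as $j\to\infty$ for all $D\ge0$.

*(A) For a suitable $h_*$ the following holds. If $P=T(P)$, there are arbitrarily small $\epsilon>0$ for which $T_\epsilon$ has a stable fixed point $P_\epsilon$ with $\Psi_\epsilon(P_\epsilon)\le\Psi_\epsilon(P)$. Moreover $\Psi_\epsilon(P)\to\Psi(P)$ as $\epsilon\to0$.*

We have $T_\epsilon=(1-\epsilon)T_0+\epsilon T_1$ and $\Psi_\epsilon=(1-\epsilon)\Psi_0+\epsilon\Psi_1+H_2(\epsilon)$, which proves the last claim. The matrix $T_1-T_0\ge0$ is the covariance of the change in $\mu$ caused by seeing the label. So the iterates of $T_\epsilon$ started at $P$ increase to a fixed point $P_\epsilon$, which is increasing in $\epsilon$. On the segment between consecutive iterates, $T_\epsilon$ is at least its argument. By (18), $\Psi_\epsilon$ does not increase along the way.

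For $\epsilon\le\frac12$ the unlabelled sites alone ensure that $\Delta\ge c$ at $P_\epsilon$, with $c$ independent of $h_*$. We claim that $T_1-T_0>0$ on this compact part of $\mathcal K$ if $h_*$ is large. Indeed $\mu=\langle(x,\Delta^{-1}\zeta)\rangle$. A null vector would give a combination of $(x,\Delta^{-1}\zeta)$ that is uncorrelated, given $(\sigma,Y)$, with the label, and hence with $x$ and $h_*\tanh(h/h_*)$. As $h_*\to\infty$ the mean conditional cross-covariance tends uniformly to that of $(x,\Delta^{-1}\zeta)$ with $(x,h)$. The latter is invertible, because given $(\sigma,Y)$ these two vectors are non-degenerate and are related by a fixed invertible linear map and a shift. This proves the claim.

Being monotone, $P_\epsilon$ has a derivative $P'\ge0$ for almost every $\epsilon$. There $P'=\mathcal L(P')+(T_1-T_0)(P_\epsilon)$. So $P'>0$ and $\mathcal L(P')\le(1-c)P'$, which implies stability and completes (A).

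---

We now describe how $W$ acts on finitely many vectors. Let $V$ be a fixed matrix with $N$ rows and $V^TV=N\Delta$, and let $\Pi$ project onto the complement of its columns. By (1), the three objects

$$\Pi W\Pi,\qquad(\Pi WV,\ \Pi W^TV),\qquad V^TWV \tag{19}$$

are independent. The middle one has the law of $(\Pi\Xi,\Pi\Xi')$, where $(\Xi,\Xi')$ has independent Gaussian rows with covariances $\Delta$ and cross-covariance $\tau\Delta$. This holds for any positive matrix $\Delta$, of any fixed size. In the setting of (16) we also have

$${\rm Var}\,{\rm Tr}\,B^TV^TWV=2NI. \tag{20}$$

Tilting by the exponential of this trace shifts $W$ by $V(B+\tau B^T)V^T/N$, at a cost $NI$ in relative entropy.

We use Bolthausen's conditioning method [13], in an operator form similar to [14]. Take a probability space $\Omega$ carrying countably many independent uniform variables, called the noise, and two linear maps $\xi,\xi'$ of $L^2(\Omega)$ into itself. Their values are jointly centred Gaussian and independent of the noise, with

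$$\mathbb E\,(\xi a)(\xi b)=\mathbb E\,(\xi'a)(\xi'b)=\mathbb E\,ab,\qquad\mathbb E\,(\xi a)(\xi'b)=\tau\,\mathbb E\,ab. \tag{21}$$

To construct $\Omega$, attach such Gaussians to the functions of the noise, then attach independent ones to the orthogonal complement in the enlarged $L^2$, and repeat indefinitely. The limiting form of $W$ is the operator $\mathsf W=\xi+\xi'^*$.

We use the same letter for a subspace and its projector. For a finite-dimensional $U\subset L^2(\Omega)$, let $\mathcal F_U$ be generated by the noise, $\xi U$ and $\xi'U$. If $b\perp U$, then $(\xi b,\xi'b)$ is independent of $\mathcal F_U$. Hence $\xi^*a,\ \xi'^*a\in U$ for every $\mathcal F_U$-measurable $a$. We call $U$ *closed* if its elements are $\mathcal F_U$-measurable. A *step* enlarges a closed $U$ by one $\mathcal F_U$-measurable vector, and the result is again closed.

Give each site an independent copy of $\Omega$, independent of $W$. Write $[a]\in\mathbb R^N$ for the copies of $a$, and $[a\otimes b]=[a][b]^T/N$, extended linearly to operators of finite rank. By the law of large numbers this sampling preserves products and norms up to $o(1)$. With $\Pi_U$ the projector onto the complement of $\{[a]:a\in U\}$, define

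$$W_U=[\mathsf W-U^\perp\mathsf WU^\perp]+\Pi_UW\Pi_U. \tag{22}$$

Then $W_U[a]=[\mathsf Wa]+o(\sqrt N)$ for $a\in U$. For closed $U$, (22) involves only $W$ and the copies of $\mathcal F_U$. We write $A\approx A'$ if $\mathbb E\|A-A'\|\to0$.

*(B) If $U'$ is reached from a closed $U$ in finitely many steps, then $W_{U'}\approx A$ for a matrix $A$ whose conditional law, given the copies of $\mathcal F_U$, is that of $W_U$.*

Couplings can be composed, so it suffices to add one unit vector $a\perp U$. The finite-rank part of (22) then gains $[\xi a\otimes a+a\otimes\xi'a]$. Let $e$ be the unit vector along $\Pi_U[a]$. Then

$$\Pi_UW\Pi_U=\Pi_{U'}W\Pi_{U'}+(\Pi_{U'}We)e^T+e(\Pi_{U'}W^Te)^T+(e^TWe)\,ee^T.$$

By (19) we can replace the two vectors in parentheses by $N^{-1/2}\Pi_{U'}[\xi a]$ and $N^{-1/2}\Pi_{U'}[\xi'a]$ without changing the conditional law. Since $\xi a,\xi'a\perp U'$, $e=N^{-1/2}[a]+o(1)$ and $e^TWe\to0$, the resulting version of $W_U$ is $\approx W_{U'}$. This proves (B).

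On $\Omega$, generate $x(0),x(1),\dots$ and $o$ from the noise by the rule (4) and the labelling rule, with $h(k)=\mathsf Wx(k)$. Gaussian integration by parts gives $\xi'^*x=\tau Gx$, step by step. So we recover (5) with $\eta=\xi x$. The space $U_0$ spanned by $x(0),\dots,x(d-1)$ is reached from $\{0\}$ by steps. By (B), $W_{U_0}$ is close to a copy of $W$ that is independent of the noise.

Run the chain with this copy and the same noise. If its spins agree with $[x]$ outside $o(N)$ sites up to some step, then its fields agree with $[h]$ up to $o(\sqrt N)$ in norm, and the agreement extends to the next step. Consequently, for every $f$ that is Lipschitz in $h$,

$$\frac1N\sum_if(x_i,o_i,h_i)\to\mathbb Ef(x,o,h)\quad\text{in probability}. \tag{23}$$

Define $Z(A,\mathbf o)$ as in (13), for any matrix $A$ and observations $\mathbf o$. Its logarithm is $cN$-Lipschitz in $A$, and changes by at most $c\sqrt{nN}(1+\|A\|)$ when $n$ observations are altered. Put $F(U)=-N^{-1}\mathbb E\log Z(W_U,[o])$. For closed spaces containing $U_0$, a step changes $F$ by $o(1)$. The coupling above gives

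$$-\frac1N\mathbb E\log Z(W,\boldsymbol\sigma)\le-\frac1N\mathbb E\log Z(W,\mathbf o)=F(U_0)+o(1). \tag{24}$$

---

We can now prove that every saddle-point bounds the entropy from above. By (A) and (24) it suffices to show that $F(U_0)\le\Psi_\epsilon(P)+o(1)$ for a stable fixed point $P$ of $T_\epsilon$. We shall realise $P$ on $\Omega$, plant this solution in the matrix, and then show that the planting can be undone.

From $\eta$ and unused noise, build $g^0$ such that $(g^0,\eta)$ has the Gaussian law in (15). Then iterate, as in [13]:

$$\mu^j=(m^j,\hat m^j)=\nabla\log z\big(o,\ g^j+\Lambda(x,0)\big),\qquad g^{j+1}=(\xi'\hat m^j,\ \xi m^j).$$

If $(g^j,\eta)$ has the law in (15), then $\mathbb E\mu^j\mu^{jT}=P$ and $\mathbb E\mu^jx^T=\mathbb E\mu^jm^{jT}$. By (21), $(g^{j+1},\eta)$ then has that law too.

Given $\eta$, the vectors $g^0$ and $g^k$ are independent and identically distributed for $k>0$. So $\mathbb E\mu^0\mu^{kT}$ is symmetric and independent of $k>0$. By (21) and induction, the same holds for $\mathbb E\mu^j\mu^{kT}$ with $k>j$. Put $D_j=\mathbb E(\mu^j-\mu^k)(\mu^j-\mu^k)^T$ for $k>j$. Then $g^{j+1}-g^{k+1}$ has covariance $\Lambda(D_j)$ and is independent of $\eta$.

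Any exchangeable Gaussian pair $(g,g')$ satisfies

$$\mathbb E(f(g)-f(g'))^2\le\mathbb E\,\nabla f(g)\cdot{\rm Cov}(g-g')\nabla f(g).$$

To see this, diagonalise the correlations $\rho_i\in[-1,1]$, expand $f$ in Hermite polynomials, and use $1-\prod\rho_i^{n_i}\le\sum n_i(1-\rho_i)$. Applied conditionally on $(\eta,x,o)$, the inequality gives $D_{j+1}\le\mathcal L(D_j)$. By stability $\mu^j$ converges in $L^2$, to a solution of

$$\mu=\nabla\log z(o,Y),\qquad Y=(\xi'\hat m,\ \xi m)+\Lambda(x,0). \tag{25}$$

With $\zeta=\xi\tilde x$, the variables $(x,o,Y,\zeta)$ have the law (7). Let $M$ be the span of the components of $\mu$. The space $U_0^+=U_0+M=M\oplus{\rm span}\,\tilde x$ is closed, although it need not be reachable from $U_0$ by steps. We claim that

$$F(U_0^+)\le\Psi_\epsilon(P)+o(1). \tag{26}$$

Let $\mathcal G$ be generated by $o$ and the variables

$$\xi a+\tau\,\mathbb E[a\hat m]\cdot x,\qquad\xi'a+\mathbb E[a\hat m]\cdot x\qquad(a\in M).$$

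These include $Y$. They are obtained from $(\xi a,\xi'a)$ by the Gaussian shift with density $e^{y\cdot x-\frac12x\cdot\hat Qx}$, and $\zeta$ is independent of $\xi M$ and $\xi'M$. So the law of $(x,\zeta)$ given $\mathcal G$ is still $\langle\cdot\rangle$. Also $\xi'\tilde x=\tau\zeta+\sqrt{1-\tau^2}\,\zeta'$, where $\zeta'$ has law $\gamma_\Delta$ and is independent of $(\mathcal G,x,\zeta)$.

For $a\in M$ we have $\mathbb Ea\zeta=\Delta\mathbb Ea\hat m$. Thus, modulo $M$, $\xi^*a=\mathbb E[a\hat m]\cdot x$ and $\xi'^*a=\tau\mathbb E[a\hat m]\cdot x$. It follows that $\mathsf Wa$ and $\mathsf W^*a$ are $\mathcal G$-measurable. In the remaining directions,

$$(U_0^+)^\perp\mathsf W\tilde x=r,\qquad(U_0^+)^\perp\mathsf W^*\tilde x=r':=\tau r+\sqrt{1-\tau^2}\,\zeta',\qquad\mathbb E\,\tilde x(\mathsf W\tilde x)^T=K=\Delta(B+\tau B^T)\Delta.$$

Let $V$ be a matrix nearest to $[\tilde x]$ with $V^TV=N\Delta$, and let $\Pi$ be as in (19). Define

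$$W^\sharp=\Pi W\Pi+(1-\Pi)W(1-\Pi)+\frac1N\Big\{\Pi[r]\Delta^{-1}V^T+V\Delta^{-1}[r']^T\Pi+V(B+\tau B^T)V^T\Big\}.$$

The preceding identities show that $W_{U_0^+}\approx A:=[\mathsf W-M^\perp\mathsf WM^\perp]+\Pi_MW^\sharp\Pi_M$. Both $A$ and $[o]$ are functions of $W^\sharp$ and the copies of $\mathcal G$.

Condition on these copies and on $X=[x]$. If the rows of $[r]$ had law $\gamma_\Delta$ and the last term were absent, $W^\sharp$ would have exactly the law of $W$, by (19). Its relative entropy with respect to that law is therefore at most $NI$ plus the relative entropies of the rows of $[r]$ with respect to $\gamma_\Delta$. On average this bounds the mutual information of $X$ and $W^\sharp$ given the copies of $\mathcal G$. Hence the entropy of $X$, given $W^\sharp$ and these copies, is at least $-N(\mathbb E_P\mathcal D(\nu)+I)$. The Gibbs variational inequality, together with $AX=[h]+o(\sqrt N)$, gives

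$$\mathbb E\log Z(A,[o])\ge-N\big(\mathbb E_P\mathcal D(\nu)+I-\mathbb E\log u\big)-o(N).$$

By (17) this is (26).

It remains to undo the planting, that is, to prove

$$F(U_0)\le F(U_0^+)+o(1). \tag{27}$$

Let $U_k$ be spanned by $U_0$ and the components of $\mu^0,\dots,\mu^{k-1}$, and let $U_k^+=U_k+M$. These spaces are reached by steps from $U_0$ and $U_0^+$ respectively. So $F(U_k)=F(U_0)+o(1)$ and $F(U_k^+)=F(U_0^+)+o(1)$.

The projectors $e_k=U_k^+-U_k$ and $e'_k=\xi'e_k\xi'^*$ have rank at most $2d$. They tend strongly to zero, because $M$ lies in the closure of $\bigcup U_k$. For any $n$ we can therefore choose $k_1<\dots<k_n$ such that $\sum_le_{k_l}$ and $\sum_le'_{k_l}$ have norm at most 2. Now let $A=W_{U^+_{k_n}}$, let $W'$ be an independent copy of $W$, and for $k\in\{k_1,\dots,k_n\}$ put

$$A_k=A-\big[U_k^\perp\mathsf WU_k^\perp-(U_k^+)^\perp\mathsf W(U_k^+)^\perp\big]+\Pi_{U_k}W'\Pi_{U_k}-\Pi_{U_k^+}W'\Pi_{U_k^+}.$$

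By (B), $A$ is close to a version of $W_{U_k^+}$. By (19), this modification turns that version into one of $W_{U_k}$. Hence $-N^{-1}\mathbb E\log Z(A_k,[o])=F(U_0)+o(1)$.

Since $U_k$ and $U_k^+$ are closed, the operator in square brackets equals

$$U_k^\perp\mathsf We_k+e_k\mathsf W(U_k^+)^\perp=(U_k^\perp\mathsf W-e_k\xi'^*)\,e_k+\xi'^*e'_k.$$

The terms containing $W'$ equal $\Pi_{U_k}W'\bar e_k+\bar e_kW'\Pi_{U_k^+}$, where $\bar e_k=\Pi_{U_k}-\Pi_{U_k^+}\approx[e_k]$.

Draw a past $X'$ with probability proportional to its weight in $Z(A,[o])$. It is independent of $W'$, so $\bar e_kW'\Pi_{U_k^+}X'$ has mean norm $O(1)$. Every other term of $(A_k-A)X'$ is bounded by $c(|[e_k]X'|+|[e'_k]X'|)$, up to a mean error $o(\sqrt N)$. Since $|X'|^2=Nd$, the choice of the $k_l$ gives

$$\frac1n\sum_l\mathbb E|(A_{k_l}-A)X'|\le c\sqrt{N/n}+o(\sqrt N),$$

with $c$ independent of $n$. Jensen's inequality and the boundedness of $\hat x$ give

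$$\mathbb E\log Z(A_k,[o])\ge\mathbb E\log Z(A,[o])-c\sqrt N\,\mathbb E|(A_k-A)X'|.$$

Averaging over $l$, and letting first $N$ and then $n$ tend to infinity, proves (27). The upper limit in (14) is thus at most $s_d$.

---

For the opposite inequality we show that the system selects some saddle-point, and then count its possible pasts. From here on the single-spin quantities have $\epsilon=0$, and only the first $N_0\le\sqrt N$ sites are labelled. This changes $\log Z$ by $O(\sqrt N)$.

The *posterior* $\langle\cdot\rangle_N$ is the law of $X$ given $(W,\mathbf o)$, and *replicas* $X^1,X^2,\dots$ are independent draws from it. Jointly with the data, each replica has the law of the true past, so it obeys (23). Put $\psi_i=(x_i,\hat x_i)$ and $P_N=N^{-1}\sum_i\langle\psi_i\rangle_N\langle\psi_i\rangle_N^T$. By (23) such matrices lie within $o(1)$ of $\mathcal K$, and we evaluate single-spin quantities at the nearest point of $\mathcal K$. Let $\pi_i$ be the posterior law of $(x_i,\sigma_i,h_i)$. Let $\pi$ be the law of $(x,\sigma,h)$ under $\langle\cdot\rangle$, which is random through $(\sigma,Y)$.

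*(C) For a suitable choice of $N_0$, and every bounded continuous function $f$ of a probability law, we have in probability*

$$\frac1N\sum_i\psi_i^1\psi_i^{2T}-P_N\to0,\qquad\frac1N\sum_if(\pi_i)-\mathbb E_{P_N}f(\pi)\to0,\qquad P_N-T(P_N)\to0. \tag{28}$$

We use the cavity method [15]. Under a reference law, the first $N-2$ spins evolve by themselves, independently of their couplings to the sites $j=N-1,N$. The proof of (23) applies unchanged to this smaller system. Denote its posterior and overlap matrix by $\langle\cdot\rangle_c$ and $P_c$.

We choose $N_0$ by the pinning argument of [16]. In the smaller system, consider the mutual information between $\ell_{n+1}$ and $\ell_{N-2}$ given the couplings, the final spins and $\ell_1,\dots,\ell_n$. By the chain rule its sum over $n$ is at most the entropy of one label. So it is at most $c/\sqrt N$ for some $n=N_0\le\sqrt N$. By Pinsker's inequality and site symmetry, the posterior covariance of $\psi$ at two distinct unlabelled sites then tends to zero in mean square. Therefore $N^{-1}\sum\psi_i^1\psi_i^{2T}$ and $N^{-1}\sum\psi_i^1\langle\psi_i\rangle_c^T$ both equal $P_c+o(1)$ under the reference law.

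The true law has a density $L$ with respect to the reference law times counting measure on the histories of the two extra spins. It is the product of their two weights and the ratios by which they change all the other weights. Put $\eta_j=\sum_iW_{ji}x_i$ and $\hat\eta_j=\sum_iW_{ij}\hat x_i$, with sums over the smaller system. Taylor expansion to second order gives

$$L=\prod_ju(x_j,\sigma_j|\eta_j)\,e^{x_j\cdot\hat\eta_j-\frac12x_j\cdot\hat Cx_j}+o(1),\qquad\hat C=\mathbb E\,\hat x\hat x^T.$$

Here we used (23) and $\mathbb E\nabla_h^2\log u=-\hat C$, which follows by differentiating $\sum_{x,\sigma}u(x,\sigma|\eta+\tau Gx)=1$ twice in $\eta$. Each moment of $L$ stays bounded for large $N$, since $\log L\le c\sum_j(|\hat\eta_j|+\sum_iW_{ij}^2)$. So the error also vanishes in mean.

Let $Y_j=\langle(\hat\eta_j,\eta_j)\rangle_c$. Under the reference law, given the smaller system, the $Y_j$ are independent with law $\gamma_{\Lambda(P_c)}$. For two replicas, the differences $(\hat\eta_j,\eta_j)-Y_j$ are jointly Gaussian with the $Y_j$. By the overlap estimates they are asymptotically independent of each other and of the $Y_j$, with covariance

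$$\begin{pmatrix}\hat C-\hat Q&\tau\chi^T\\\tau\chi&\Delta\end{pmatrix}.$$

Expanding a square with two replicas now shows that, up to an error vanishing in mean square, $\langle\cdot\rangle_c$ may be replaced by the Gaussian integral over these differences. Integrating out the first component changes $\hat C$ to $\hat Q$ and shifts the second component by $\tau\chi x_j$. This is exactly (7). For bounded Lipschitz $f_j$ we obtain, in reference mean and with parameter $P_c$,

$$\sum_{x_{N-1},x_N}\Big\langle L\prod_jf_j(x_j,\sigma_j,h_j)\Big\rangle_c-\prod_jz(\sigma_j,Y_j)\,\langle f_j\rangle_{\sigma_j,Y_j}\to0. \tag{29}$$

For $f_j=1$ the first term is the density of the true data. In general it is that density times a posterior average. Thus, given the data of the smaller system, $\pi_{N-1}$ and $\pi_N$ are asymptotically independent, each distributed as $\pi$ under $\mathbb E_{P_c}$.

For two replicas, the true law has density $L^1L^2/\sum_{x_{N-1},x_N}\langle L\rangle_c$. Under the true law $L^1$ and $L^2$ are tight, by the moment bound, and the denominator is below $\alpha$ with probability at most $4\alpha$. So events of vanishing reference probability have vanishing true probability. Restoring the two sites changes each $\hat x_i$ by $O(\sum_j|W_{ij}|)$. Hence the overlap of two replicas of the full system is $P_c+o(1)$.

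This gives $P_N=P_c+o(1)$ and the first limit in (28). The second follows by squaring, using site symmetry and (29). The third is the case $f(\pi)=\pi(\psi)\pi(\psi)^T$. This proves (C).

Suppose now that for some $\alpha>0$ the event $-N^{-1}\log Z(W,\mathbf o)<s_d-\alpha$ has probability bounded away from zero along a subsequence. By compactness and a diagonal argument we can pass to a further subsequence, and to sub-events of probability at least $1/N$, with the following properties. On them $\|W\|\le3$, the matrix $P_N$ tends to one solution of $P=T(P)$, and (23) and (28) hold uniformly, in posterior probability. We work on these events. The bound $|WX|^2\le9dN$ lets us use (28) also for first moments of $h$.

Put $\tilde X=X-\langle X\rangle_N$. The first limit in (28) implies that the posterior covariance matrix of $X$ has Euclidean norm $o(N)$. Together with (23) and the second limit in (28), this gives for replicas $a,b$

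$$\frac1N\tilde X^{aT}\tilde X^b\to\delta_{ab}\Delta,\qquad\frac1N\tilde X^{aT}W\tilde X^b\to\delta_{ab}K. \tag{30}$$

We count with $n$ such nearly orthogonal replicas, an idea due to Subag [17]. Let $\Phi$ be a finite family of bounded Lipschitz functions with $\sum_x\int\gamma_\Delta(dr)e^{\varphi(x,r)}=1$. By the Donsker-Varadhan formula and monotone convergence, we can choose it so that

$$\mathbb E_P\max_{\varphi\in\Phi}\nu(\varphi)\ge\mathbb E_P\mathcal D(\nu)-\alpha/2. \tag{31}$$

Consider any pasts $X^1,\dots,X^n$, any functions $\varphi_1,\dots,\varphi_N\in\Phi$, and any $N\times d$ matrix $\bar X$ with entries in $[-1,1]\cap n^{-1}\mathbb Z$. Let $V=(V^1,\dots,V^n)$ be a matrix nearest to $(X^a-\bar X)_{a\le n}$ with $V^{aT}V^b=N\delta_{ab}\Delta$. Let $\Pi$ project onto the complement of its columns, and define

$$\mathcal E=\sum_{a\le n}\Big\{\sum_i\varphi_i\big(x_i^a,(\Pi WV^a)_i\big)+{\rm Tr}\,B^TV^{aT}WV^a-NI\Big\}.$$

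We average $e^{\mathcal E}$ over $W$, with its unconditioned law. By (19) and (20) the last two terms contribute an independent factor of mean one. In the first term $\Pi WV$ may be replaced by $\Pi\Xi$. The matrix $(1-\Pi)\Xi$ is independent of $\Pi\Xi$ and has mean norm $O(1)$. By Jensen's inequality, replacing $\Pi\Xi$ by $\Xi$ therefore costs at most a factor $e^{O(\sqrt N)}$. The sum over $X^1,\dots,X^n$ then factorises and equals one. By Markov's inequality, outside an event of probability $N^{-2}$,

$$\log\sum_{\bar X,(\varphi_i)}\ \sum_{X^1,\dots,X^n}e^{\mathcal E}\le N\log\big[(2n+1)^d\,\#\Phi\big]+o(N). \tag{32}$$

So (32) holds for some realisation in our events. For this realisation, let $\bar X$ be $\langle X\rangle_N$ rounded to the grid. Let $r_i$ be row $i$ of $W\tilde X-\tilde X\Delta^{-1}K$, and let $\varphi_i$ maximise $\langle\varphi(x_i,r_i)\rangle_N$.

For replicas obeying (30), $|V-(\tilde X^a)_a|\le c\sqrt{N/n}+o(\sqrt N)$. By (30) again, $\Pi WV^a$ is within a distance of the same order of the matrix with rows $r_i^a$. Since always $|\mathcal E|\le cnN$, equations (16) and (28) give

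$$\frac{\langle\mathcal E\rangle_N}{nN}=\mathbb E_P\max_{\varphi\in\Phi}\nu(\varphi)+I+O(n^{-1/2})+o(1).$$

If $S_{\rm post}$ is the entropy of the posterior, the Gibbs inequality bounds $nS_{\rm post}+\langle\mathcal E\rangle_N$ by (32). Moreover $\log Z=S_{\rm post}+\sum_i\langle\log u\rangle_N$. With (23), (31) and (17) we conclude that

$$-\frac1N\log Z\ge\Psi(P)-\frac\alpha2-O(n^{-1/2})-o(1).$$

For large $n$ this contradicts the definition of our events, because $\Psi(P)\ge s_d$. Since $-\log Z\ge0$, the lower limit in (14) is at least $s_d$. This completes the proof of (14), and with it of (i)–(iii).

---

We check the formula in two limits. For $\beta=0$ we have $\hat Q=R=0$, and (9) gives the entropy $H_2(\frac12(1+m_{\rm in}e^{-t}))$ of independent spins.

Next take $\theta=J_0=m_{\rm in}=0$ and expand in $\beta$ at fixed $t$ and $d$. To leading order $m=\sigma a$ and $\hat m=\sigma\hat a$, where $a(k)=e^{k\delta-t}$ and $\hat a=\beta(e^\delta-1)a$. Also $2z=1+\sigma(a\cdot y+\hat a\cdot v)+O(\beta^2)$. Inserting this into (8) gives $\Psi=\log2-\frac12(1+\tau)(a\cdot\hat a)^2+O(\beta^3)$, that is,

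$$s_d(t)=\log2-\beta^2\cos^2(\tfrac12\omega)\left[\frac{1-e^{-2t}}{1+e^\delta}\right]^2+O(\beta^3). \tag{33}$$

For $\omega=0$, $\delta\to0$ and $t\to\infty$, the displayed terms become the equilibrium paramagnetic entropy $\log2-\beta^2/4$. To this order only the symmetric part of the interactions lowers the entropy.

---

In this letter we have shown that the microscopic distribution of a spin-glass is equipartitioned to exponential order at every finite time, and we have found the size of the set it occupies. For any subshell $\mathcal S$ carrying probability $1-o(1)$, the relative entropy of $p_t$, conditioned on $\mathcal S$, with respect to the flat measure assumed in [1] is therefore $\log\#\mathcal S-Ns(t)+o(N)$. The formula for $s(t)$ needs no replica symmetry breaking, even at temperatures where equilibrium does. The reason is that its replicas are alternative pasts of one state, and the true past is statistically indistinguishable from them.

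Several questions remain open. The proof requires a positive temperature, so it does not cover the zero-temperature simulations of [1]. We have exchanged the limits $N\to\infty$ and $t\to\infty$ only under the condition in (iii). Finally, we do not know whether the saddle-point equation has more than one solution for small $\delta$. A change of minimiser in (9) would be a phase transition in how much the present state of a spin-glass reveals about its past.

---

[1] A.C.C. Coolen, S.N. Laughton and D. Sherrington, *Dynamical replica theory for disordered spin systems*, cond-mat/9507101.

[2] S.N. Laughton, A.C.C. Coolen and D. Sherrington, *Order-parameter flow in the SK spin-glass II*, cond-mat/9507108.

[3] A.C.C. Coolen and D. Sherrington, *Order parameter flow in the SK spin-glass I*, cond-mat/9406104.

[4] H. Eissfeller and M. Opper, Phys. Rev. Lett. **68** (1992) 2094; Phys. Rev. E **50** (1994) 709.

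[5] M. Grunwald, *Sanov results for Glauber spin-glass dynamics*, Probab. Theory Relat. Fields **106** (1996) 187.

[6] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, preprint (2025).

[7] G. Szamel, *Glauber dynamics of the Sherrington–Kirkpatrick spin-glass model: a dynamical cavity method*, arXiv:2611.04078.

[8] M. Aguilera, M. Igarashi and H. Shimazaki, *Nonequilibrium thermodynamics of the asymmetric Sherrington-Kirkpatrick model*, arXiv:2205.09886.

[9] M. Gabrié et al., *Entropy and mutual information in models of deep neural networks*, NeurIPS (2018).

[10] H.-B. Chen and J. Xia, *Free energy of multi-layer generalized linear models*, arXiv:2108.12615.

[11] D. Bakry and M. Émery, *Diffusions hypercontractives*, Séminaire de Probabilités XIX (1985) 177. For related recent estimates on Ising models see S. Wang, arXiv:2608.22159, and Z. Chen, Z. Chen and X. Zhang, arXiv:2609.24687.

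[12] K. Marton and P.C. Shields, *The positive-divergence and blowing-up properties*, Israel J. Math. **86** (1994) 331.

[13] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model*, Commun. Math. Phys. **325** (2014) 333.

[14] G. Yang, *Tensor programs III: neural matrix laws*, arXiv:2009.10685.

[15] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011).

[16] A. Montanari, Eur. Trans. Telecommun. **19** (2008) 385; A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333** (2018) 694.

[17] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.
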